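\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}

\title{Task Migration from Small to Large Steiner Trees:\\ The Information-theoretic Exponent Is $\Theta(1/s+\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph has unknown edge costs. For every set of at most $s$ nodes, we are shown a Steiner tree that is within a factor $1+\eps$ of optimal, but no cost is ever revealed. How well can we then connect $k$ nodes? We prove that for $2\le s\le k^{1/4}$ and $0\le\eps\le1$, the best ratio achievable over all graphs is $k^{\Theta(1/s+\eps)}$, up to a factor $k^{o(1)}$. In this range, the loss is therefore subpolynomial if and only if $s\to\infty$ and $\eps\to0$. For exact demonstrations and fixed $s\ge4$, the exponent lies between $1/s$ and $4/s$. The upper bound is attained by a single tree that is good for every cost function consistent with the data. The lower bound applies to randomized learners. The results concern what the decisions reveal, and our learner is not claimed to run in polynomial time.
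\end{abstract}

\section{Introduction}

\textbf{Task migration.} Tong \cite{tong22} asked whether the decisions made for one optimization task can be used to solve another, when both depend on the same unknown model. That paper treats two tasks in social contagion, and it closes by asking for conditions under which migration is possible. As a basic example, it asks whether observed shortest paths allow one to infer minimum Steiner trees. Tong, Zhao and Samizadeh \cite{tong24} took up this example and reported encouraging experiments.

\textbf{What the source decisions determine.} Both papers show that a good predictor exists in a suitable hypothesis space, and \cite{tong22} bounds the target risk by an empirical risk that is itself measured on the target task. These results do not say what the source decisions force about the target. We study that question for Steiner trees. A shortest path is a Steiner tree on two terminals, so the example above belongs to a family of source tasks with two parameters: the size $s$ of the demonstrated queries and the accuracy $1+\eps$ of the demonstrated decisions. Small trees can be glued into a nearly optimal large tree \cite{bd97}, but choosing which ones to glue appears to require their costs. The demonstrations need not even reveal which of two terminals is closer to a third.

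\textbf{Contribution.} For $2\le s\le k^{1/4}$ and $0\le \eps\le1$, we show that the best worst-case ratio for $k$-terminal queries is
\[
k^{\Theta(1/s+\eps)},
\]
up to a subpolynomial factor and with no limit on computation. There are two consequences.
\begin{itemize}
\item For every $\gamma>0$, demonstrations of constant size $O(1/\gamma)$ and accuracy $1+\Omega(\gamma)$ determine a $k^{\gamma+o(1)}$-approximate tree. No assumption on the graph or prior on the costs is needed.
\item The demonstrator's error moves into the exponent. Any fixed $\eps>0$ forces a polynomial loss, even when all queries with up to $k^{1/4}$ terminals are demonstrated.
\end{itemize}
The main work is the upper bound. We merge many mutually different explanations of the data into one hierarchy, and prove that the true costs can disagree with this hierarchy only along a sparse graph.

\textbf{Roadmap.} Sec.~\ref{sec:pre} sets up the problem. Sec.~\ref{sec:main} describes the learner and states the bounds, and Sec.~\ref{sec:further} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:related} discusses earlier work and the origins of our tools.

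\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic graph model}
Let $G=(V,E)$ be a finite connected undirected graph whose edges have random nonnegative costs with finite means. As in \cite{tong24}, a decision is judged by its expected cost, so only the vector $w\in[0,\infty)^E$ of mean costs matters. We write $w(T)$ for the cost of a subgraph $T$ and $d_w$ for the shortest-path pseudometric. For $Y\subseteq V$, let $\opt_w(Y)$ be the least cost of a tree in $G$ containing $Y$. Let $\mst_w(Y)$ be the length of a minimum spanning tree of the complete graph on $Y$ with lengths $d_w$.

\subsection{Migration from small to large queries}

\begin{problem}[\textbf{Small-to-large Migration}]\label{prob}
The learner knows $G$, an integer $s\ge2$ and $\eps\in[0,1]$, but not $w$. For each $Y\subseteq V$ with $2\le|Y|\le s$, it receives a tree $S_Y$ containing $Y$ such that
\begin{equation}\label{eq:demo}
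w(S_Y)\le(1+\eps)\opt_w(Y).
\end{equation}
Given $X\subseteq V$ with $2\le|X|\le k$, it outputs a possibly random tree $T$ containing $X$. We denote by $\rho(k,s,\eps)$ the infimum of the numbers $\rho$ for which some learner guarantees $\mathbb E[w(T)]\le\rho\cdot\opt_w(X)$ on all instances.
\end{problem}

\begin{definition}[\textbf{Consistency}]
Given $X$ and the demonstrations, a vector $w\in[0,\infty)^E$ is \emph{consistent} if it satisfies (\ref{eq:demo}) for all $Y\subseteq X$ with $2\le|Y|\le s$.
\end{definition}

The true vector is consistent, and so is every positive multiple of a consistent vector.

\begin{remark}
Our learner reads only the demonstrations with $Y\subseteq X$, of which there are at most $k^s$. Suppose that source queries are sampled independently and each of these sets has probability at least $\pi$. By a union bound, $\lceil\pi^{-1}\ln(k^s/\beta)\rceil$ samples include them all with probability at least $1-\beta$.
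\end{remark}

\begin{remark}
It is not enough to fit a consistent vector and run the usual 2-approximation on it. Take an edge $uv$, spokes $ua_i$ and $vb_i$, and rungs $a_ib_i$, for $1\le i\le k/2$. Let $\hat w$ be $0$ on $uv$, $1$ on spokes and $3/2$ on rungs. Let $w$ be $0$ on spokes and $1$ elsewhere. Answer $\{a_i,b_i\}$ with its rung, and every other query with the minimal tree that uses no rung. These answers are optimal for both vectors. On the set of all $a_i$ and $b_i$, the spanning tree heuristic for $\hat w$ buys every rung. Under $w$ this costs at least $k/2$, while the optimum is $1$.
\end{remark}

\section{Split-Link}\label{sec:main}

Our learner, Split-Link, looks for groups of terminals that can be linked in an arbitrary order. Throughout, $k$ is sufficiently large and
\begin{equation}\label{eq:param}
\Gamma=\ln^2k,\quad \delta=\frac{\ln\ln k}{\sqrt{\ln k}},\quad R=6\Gamma,\quad J=\Big\lceil\frac4\delta\ln\log_2k\Big\rceil,\quad \alpha=\frac{20R^{2J}}{\delta}.
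\end{equation}
Both $\alpha$ and $k^\delta$ are $\exp(O(\sqrt{\ln k}\,\ln\ln k))$.

\begin{definition}[\textbf{Rigid Set}]
A set $Z\subseteq X$ is \emph{rigid} if for every consistent $w$ and every $t>0$ there is $c\in Z$ with
\[
t\cdot|\{x\in Z:d_w(x,c)>t\}|\le\alpha\cdot\mst_w(Z).
\]
\end{definition}

\begin{definition}[\textbf{Skeleton}]
A \emph{skeleton} of $A\subseteq X$ is a set $U\subseteq A$ together with a pseudometric $D$ on $U$ that has the following property. For every $Y\subseteq U$ with $\diam_D(Y)>0$, some consistent $w'$ satisfies
\begin{equation}\label{eq:skel}
|d_{w'}(x,y)-D(x,y)|\le\diam_D(Y)/\Gamma\qquad\text{for all }x,y\in Y.
\end{equation}
The equivalence classes of the relation $D(x,y)=0$ are called \emph{cells}.
\end{definition}

The vector $w'$ may depend on $Y$. Thus $D$ need not resemble any single explanation of the data at all scales.

\begin{lemma}\label{lem:skeleton}
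Every $A\subseteq X$ with $|A|\ge2$ has a skeleton with $|U|\ge|A|^{1-\delta}$ in which every cell is rigid and has at least two points.
\end{lemma}

Split-Link starts with $A=X$ and repeats three steps while $|A|\ge2$.
\begin{itemize}
\item \textbf{Split.} Choose a skeleton of $A$ as in Lemma~\ref{lem:skeleton}.
\item \textbf{Link.} Order each cell arbitrarily as $z_1,z_2,\dots$, and buy the demonstrated trees $S_{\{z_i,z_{i+1}\}}$.
\item \textbf{Reduce.} Delete from $A$ all points of each cell except one.
\end{itemize}
The bought edges form a connected graph containing $X$, and the output is a spanning tree of this graph. All choices depend only on the demonstrations and can be made by a fixed rule.

\subsection{Approximation analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all sufficiently large $k$, all $s\ge2$ and all $\eps\in[0,1]$. On every instance of Problem~\ref{prob}, the output $T$ of Split-Link satisfies
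\[
w(T)\le k^{8/s+10^6\eps}\cdot\exp\big(C\sqrt{\ln k}\,\ln\ln k\big)\cdot\opt_w(X)
\]
simultaneously for all consistent $w$. If $s\ge4$, $\eps\le2^{-s}/100$, and $k$ is sufficiently large in terms of $s$, then the exponent $8/s+10^6\eps$ can be replaced by $1/(\lfloor s/4\rfloor+1)$.
\end{theorem}

Rigidity makes each cell cheap relative to its own spanning tree. The difficulty is that many cells might cross the same expensive part of the graph. To exclude this, we cluster the terminals by the true metric and view the spanning tree edges of the cells as edges between clusters. A short cycle in this graph alternates between moves that are short under the true metric and moves that have length zero under $D$. One demonstrated tree must then be nearly optimal for two conflicting metrics. We show that this is impossible when the $D$-distances along the cycle are suitably regular. We also show that every sufficiently dense graph contains a short cycle with this regularity, which is what gives the linear dependence on $\eps$.

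\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For all sufficiently large $k$, all $2\le s\le k^{1/4}$ and all $\eps\in[0,1]$,
\[
\rho(k,s,\eps)\ge\tfrac1{64}\,k^{\max\{1/(4s),\ \eps/16\}}.
\]
For fixed $s\ge4$, we also have $\rho(k,s,0)=\Omega(k^{1/s})$.
\end{theorem}

The proof exhibits two cost vectors that admit the same demonstrations but have no good tree in common. Together, the two theorems give a necessary and sufficient condition for migration with subpolynomial loss.

\begin{corollary}
Let $2\le s(k)\le k^{1/4}$ and $\eps(k)\in[0,1]$. Then $\rho(k,s(k),\eps(k))=k^{o(1)}$ if and only if $s(k)\to\infty$ and $\eps(k)\to0$.
\end{corollary}

\begin{remark}
The same bounds hold, up to a factor of two, when the target task is to find a shortest closed walk through $X$. Doubling a tree gives such a walk, and every such walk contains a tree connecting $X$.
\end{remark}

\section{Further discussion}\label{sec:further}

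\textbf{Future directions.} The main open question is whether the exponent $O(1/s+\eps)$ can be reached in polynomial time for fixed $s$. The obstacle in Split-Link is the construction of the skeleton, which quantifies over all consistent vectors. A second question is the leading constant for exact demonstrations, where our exponents $1/s$ and $1/(\lfloor s/4\rfloor+1)$ differ by a factor of less than four. We also do not know whether exact demonstrations with $s=\Theta(\log k)$ give a polylogarithmic ratio.

\textbf{Limitations.} The upper bound needs a demonstration for every small subset of $X$. Its coefficient of $\eps$ is not optimized, so it is informative only for small $\eps$. The lower bound is a worst case over graphs, and particular graphs may allow much better ratios. Our arguments use the structure of trees and make no claim about the two diffusion tasks of \cite{tong22}.

\appendix

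\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\eta=\max\{\eps,1/\Gamma\}$. We use Lemma~\ref{lem:skeleton}, proved in Sec.~\ref{sec:skeleton}, and the following count, proved in Sec.~\ref{sec:count}.

\begin{lemma}\label{lem:count}
Let $(U,D)$ be a skeleton, let $w$ be consistent, and let $\ell>0$. Fix a minimum spanning tree of each cell with respect to $d_w$, and let $F$ be the set of edges of these trees whose length lies in $[\ell,2\ell)$. Suppose that $U$ is partitioned into $N$ classes of $d_w$-diameter at most $\eta\ell$.
\begin{itemize}
\item[(a)] If $s\ge4$ and $\eta\le2^{-s}/100$, then $|F|\le2k^{1/(\lfloor s/4\rfloor+1)}N$.
\item[(b)] If $g\ge1$ is an integer with $8g\le s$ and $\eta g\le10^{-6}$, then $|F|\le100Pk^{1/(g+1)}N$, where $P=\lceil\log_2(6400g)\rceil$.
\end{itemize}
\end{lemma}

Fix a consistent $w$ and let $L=\opt_w(X)$. If $L=0$, every bought tree has cost zero, so assume $L>0$. Let $\Phi\ge1$ be a number such that $|F|\le\Phi N$ always holds in the setting of Lemma~\ref{lem:count}.

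\emph{The cells of one round.} Doubling an optimal tree for $X$ gives a closed walk of length $2L$. For $\ell\le L$, cutting this walk into pieces partitions $U$ into $N\le1+2L/(\eta\ell)\le3L/(\eta\ell)$ classes of diameter at most $\eta\ell$. The spanning tree edges with length in $[\ell,2\ell)$ therefore have total length at most $2\ell\Phi N\le6\Gamma\Phi L$. No edge is longer than $L$, and the edges shorter than $L/k$ contribute at most $L$. Summing over $\ell=2^{-i}L$ for $0\le i\le\lceil\log_2k\rceil$ gives
\begin{equation}\label{eq:cells}
\sum_{\text{cells }Z}\mst_w(Z)=O(\Gamma\Phi\ln k)\cdot L.
\end{equation}

\emph{Linking one cell.} Let $z_1,\dots,z_n$ be any ordering of a rigid cell $Z$, and let $M=\mst_w(Z)$. All distances in $Z$ are at most $M$. By rigidity with $t=\tau/2$, at most $2\alpha M/\tau$ points lie farther than $\tau/2$ from a suitable center. A consecutive pair at distance more than $\tau$ contains such a point, so there are at most $4\alpha M/\tau$ such pairs. Hence
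\[
\sum_{i<n}d_w(z_i,z_{i+1})\le\int_0^M\min\{n,4\alpha M/\tau\}\,d\tau\le(1+4\alpha\ln k)M.
\]
By (\ref{eq:demo}), the bought trees cost at most twice as much.

\emph{All rounds.} A round deletes at least $|U|/2\ge|A|/(2k^\delta)$ points, so there are $O(k^\delta\ln k)$ rounds. With (\ref{eq:cells}), this gives
\[
w(T)=O(\alpha\Gamma k^\delta\ln^3k)\cdot\Phi L=\exp\big(O(\sqrt{\ln k}\,\ln\ln k)\big)\cdot\Phi L.
\]
Take $g=\lfloor\min\{s/8,10^{-6}/\eta\}\rfloor$, so that $g\le\Gamma$. We may choose $\Phi=O(\ln\ln k)\,k^{1/(g+1)}$. This follows from Lemma~\ref{lem:count}(b) if $g\ge1$, and from $|F|\le k$ if $g=0$. Since $1/(g+1)\le8/s+10^6\eps+10^6/\Gamma$ and $k^{10^6/\Gamma}=O(1)$, the first claim follows. Under the hypotheses of the second claim we have $\eta\le2^{-s}/100$, and we take $\Phi$ from Lemma~\ref{lem:count}(a). \qed

\subsubsection{Proof of Lemma~\ref{lem:skeleton}}\label{sec:skeleton}

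We first show that a set that is not rigid can be split with little loss.

\begin{lemma}\label{lem:split}
If a nonempty set $Z\subseteq X$ is not rigid, then there are a consistent $w$ and at least two disjoint sets $Z_i\subseteq Z$, each with at least two points, such that
\[
d_w(Z_i,Z_j)>2\Gamma\diam_{d_w}(Z_i)\quad(i\ne j),\qquad\sum_i|Z_i|^{1-\delta}\ge|Z|^{1-\delta}.
\]
\end{lemma}

\begin{proof}
Let $w$ and $t$ witness that $Z$ is not rigid. Let $\mu$ be the uniform probability measure on $Z$, let $B(x,r)$ be the closed $d_w$-ball in $Z$, and put $\nu(c,r)=1-\mu(B(c,r))$. Then
\begin{equation}\label{eq:nu}
\nu_0:=\min_{c\in Z}\nu(c,t)>\frac{\alpha\mst_w(Z)}{t|Z|}.
\end{equation}
In particular, $\nu_0\ge1/k$. Put $\kappa=\delta/4$. The choice of $J$ gives the following fact:
\begin{equation}\label{eq:growth}
\text{if }1/k\le u_0\le\dots\le u_J\le1/2,\text{ then }u_{i+1}\le u_i^{1-\kappa}\text{ for some }i<J.
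\end{equation}
Indeed, otherwise $\log_2(1/u_J)<(1-\kappa)^J\log_2k\le1$.

\emph{Case 1: some $c$ has $\nu(c,tR^{-J})\le1/2$.} Apply (\ref{eq:growth}) to $u_i=\nu(c,tR^{-i})$. We obtain $r\in[tR^{1-J},t]$ such that $u=\nu(c,r)$ and $v=\nu(c,r/R)$ satisfy $v\le u^{1-\kappa}$ and $v\le1/2$. Put $Z_0=B(c,r/R)$ and $O=Z\setminus B(c,r)$. A ball of radius $tR^{-J}\le r/R$ centered in $O$ misses $Z_0$, so it has measure at most $v$.

\emph{Case 2: there is no such $c$.} Put $O=Z$, $u=1$ and $v=1/2$. There is no set $Z_0$ in this case.

In both cases $\mu(O)=u\ge\nu_0$, and $\mu(B(x,tR^{-J}))\le v\le1/2$ for all $x\in O$. Let $r_0=tR^{-2J}$. A point with no other point within distance $r_0$ is incident to a spanning tree edge longer than $r_0$. There are at most $2\mst_w(Z)/r_0$ such points, which is at most $\delta u|Z|/10$ by (\ref{eq:param}) and (\ref{eq:nu}). Removing them from $O$ leaves a set $O'$ with $\mu(O')\ge(1-\delta/10)u>0$.

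For $x\in O'$, apply (\ref{eq:growth}) to $u_i=\mu(B(x,r_0R^i))$. This gives $r_x\in[r_0,tR^{-J-1}]$ with
\[
\mu(B(x,Rr_x))\le\mu(B(x,r_x))^{1-\kappa}.
\]
Scan $O'$ in nonincreasing order of $r_x$, and select $x$ unless it lies in $B(x',Rr_{x'})$ for a previously selected $x'$. Let $Z_1,Z_2,\dots$ be the balls $B(x,r_x)$ around the selected points. Each has at least two points. So does $Z_0$ in Case 1, because $\mu(Z_0)\ge1/2\ge\mu(Z_1)$.

Any two of the balls, including $Z_0$, have centers farther apart than $R$ times the larger radius. Since $R-2\ge4\Gamma$, they are disjoint and separated as required.

The enlarged balls $B(x,Rr_x)$ around the selected points cover $O'$. Hence
\[
\sum_{j\ge1}\mu(Z_j)^{1-\delta}\ge v^{-3\kappa}\sum_{j\ge1}\mu(Z_j)^{1-\kappa}\ge v^{-3\kappa}(1-\delta/10)u\ge v^{-2\kappa}u,
\]
where we used $v^{-\kappa}(1-\delta/10)\ge2^{\delta/4}(1-\delta/10)\ge1$. In Case 2, the right side is at least $1$. In Case 1, we have $u\ge v^{1/(1-\kappa)}\ge v^{1+2\kappa}$, so the right side is at least $v$, and $Z_0$ contributes a further $\mu(Z_0)^{1-\delta}\ge1-v$. This proves the inequality on the sizes. Every ball is a proper subset of $Z$, so the inequality forces at least two balls.
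\end{proof}

We prove Lemma~\ref{lem:skeleton} by induction on $|A|$. If $A$ is rigid, take $U=A$ and $D=0$. Otherwise, apply Lemma~\ref{lem:split} to $A$, and let $(U_i,D_i)$ be a skeleton of $Z_i$ given by induction. The set $U=\bigcup_iU_i$ has at least $\sum_i|Z_i|^{1-\delta}\ge|A|^{1-\delta}$ points.

Pick $z_i\in Z_i$. Positive rescaling preserves skeletons, so we may assume that every $D_i$ has diameter at most $\min_{j\ne j'}d_w(z_j,z_{j'})/(2\Gamma)$. Define $D=D_i$ on $U_i$, and $D(x,y)=d_w(z_i,z_j)$ for $x\in U_i$ and $y\in U_j$ with $i\ne j$. This is a pseudometric whose cells are the cells of the $D_i$.

If $Y$ lies in one $U_i$, then (\ref{eq:skel}) holds by induction. Otherwise, for every $U_i$ that meets $Y$, both $\diam_{d_w}(Z_i)$ and $\diam_{D_i}(U_i)$ are at most $\diam_D(Y)/(2\Gamma)$. So (\ref{eq:skel}) holds with $w'=w$. \qed

\subsubsection{Proof of Lemma~\ref{lem:count}}\label{sec:count}

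Write $d=d_w$. A \emph{chain} of length $m\ge1$ is a sequence $(a_1,b_1),\dots,(a_m,b_m)$ of oriented edges of $F$ such that consecutive edges are different as unoriented edges and $d(b_i,a_{i+1})\le\eta\ell$. Its \emph{jumps} are the numbers $h_i=D(b_i,a_{i+1})$ for $1\le i<m$. Note that $D(a_i,b_i)=0$.

A finite sequence of nonnegative numbers with sum $H$ is \emph{resolvable} if $H=0$, or if one can mark a nonempty set of terms so that every marked term $h$ satisfies
\begin{equation}\label{eq:mark}
h>u(h)+7\eta H.
\end{equation}
Here $u(h)$ is the sum of the two maximal runs of unmarked terms immediately before and after $h$. These runs may be empty. The next lemma, proved in Sec.~\ref{sec:chain}, says that a short chain with resolvable jumps cannot return to its start.

\begin{lemma}\label{lem:chain}
Consider a chain of length $m$ with $2m\le s$ and $\eta m\le1/100$. If every interval of its jump sequence is resolvable, then $d(a_1,b_m)\ge(1-50\eta m)\ell\ge\ell/2$.
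\end{lemma}

Let $\mathcal G$ be the multigraph whose vertices are the $N$ classes and whose edges are the edges of $F$. It has no loops, since $\eta<1$. A closed trail in $\mathcal G$ gives a chain with $d(a_1,b_m)\le\eta\ell<\ell/2$. So no closed trail satisfies the hypotheses of Lemma~\ref{lem:chain}.

We use the Moore bound (see \cite{ahl}). A multigraph with $n$ vertices and no cycle of length at most $2g$ has at most $2n^{1+1/g}$ edges, where loops and pairs of parallel edges count as cycles. If it has $e\le k$ edges, then $(e/n)^{g+1}\le2^ge$, and so
\begin{equation}\label{eq:moore}
e/n\le2k^{1/(g+1)}.
\end{equation}

\textbf{Part (a).} Every sequence with at most $s$ terms and sum $H>0$ is resolvable. To see this, mark all terms, and repeatedly unmark a term that violates (\ref{eq:mark}). If $W$ is the sum of the unmarked terms, each step at most doubles $W+7\eta H$. Thus $W\le2^s\cdot7\eta H<H$ throughout, and some term stays marked. It follows that $\mathcal G$ has no cycle of length at most $2\lfloor s/4\rfloor$, and (\ref{eq:moore}) gives the claim.

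\textbf{Part (b).} Suppose that $\Delta:=|F|/N>100Pk^{1/(g+1)}$. We find a closed trail that contradicts Lemma~\ref{lem:chain}. Repeatedly delete vertices of degree less than $\Delta$. This leaves a nonempty multigraph with $N'$ vertices, minimum degree at least $\Delta$, and edge set $F'$ with $|F'|\ge\Delta N'$. Each edge lies within one cell, so $D$ defines a pseudometric on $F'$.

Put $q=\lfloor\Delta/4\rfloor\ge\Delta/8$. For an edge $e$ at a vertex $v$, let $\tau_v(e)$ be the least radius for which the closed $D$-ball around $e$ contains at least $q$ edges at $v$. Call the end of $e$ with the smaller radius its \emph{near end}, breaking ties arbitrarily, and call the other its \emph{far end}. Let $\tau(e)$ be the smaller radius.

\emph{Groups.} At each vertex $v$, scan the incident edges in nondecreasing order of $\tau_v$. Make $e$ a center if its ball of radius $\tau_v(e)$, taken among the edges at $v$, is disjoint from the balls of the earlier centers at $v$. There are at most $\deg(v)/q$ centers at $v$, and every edge $e$ at $v$ is within distance $2\tau_v(e)$ of one. Assign each edge to such a center at its near end. Edges with the same near end and the same center form a \emph{group}. There are at most $2|F'|/q$ groups, and
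\begin{equation}\label{eq:group}
D(e,f)\le2\tau(e)+2\tau(f)\qquad\text{for $e,f$ in one group.}
\end{equation}

\emph{Couples.} A \emph{couple} is a pair of distinct edges $e,e'$ with the same far end and
\begin{equation}\label{eq:couple}
D(e,e')\ge\max\{\tau(e),\tau(e')\}.
\end{equation}
Take a maximal family of disjoint couples. Among the unused edges with far end $v$, let $e$ maximize $\tau$. All the others are at distance less than $\tau(e)\le\tau_v(e)$ from $e$. So at most $q$ edges with far end $v$ are unused, and the family has at least $(|F'|-qN')/2\ge3|F'|/8$ couples.

Color a couple by $\lfloor\log_2D(e,e')\rfloor$ modulo $P$, using color $0$ if $D(e,e')=0$. Keep only the most frequent color.

\emph{The trail.} Form a multigraph on the groups in which each remaining couple joins the groups of its two members. It has at most $k$ edges, and its ratio of edges to vertices is at least
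\[
\frac{3q}{16P}\ge\frac{3\Delta}{128P}>2k^{1/(g+1)}.
\]
By (\ref{eq:moore}), it has a cycle of length at most $2g$. Replacing each couple by its two edges gives a closed trail in $\mathcal G$ of length $m\le4g$. Thus $2m\le s$ and $\eta m\le1/100$.

The jumps of this trail alternate between \emph{couple jumps}, which all have the same color, and \emph{group jumps}. By (\ref{eq:group}) and (\ref{eq:couple}), a group jump between two couple jumps is at most twice their sum.

\emph{Resolvability.} Consider an interval of the jump sequence with sum $H>0$. Let $r$ be its largest couple jump, with $r=0$ if there is none. Every term other than the first and the last is at most $4r$.

Suppose first that $H>1000gr$. The terms other than the first and the last have sum at most $16gr<0.016H$. Mark the larger end term, which is at least $0.49H$. Mark the other end term, if there is one, exactly when it exceeds $0.1H$. If one term is marked, then $u(h)\le0.116H$. If two are marked, then $u(h)\le0.016H$ for both. In either case (\ref{eq:mark}) holds.

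Suppose now that $H\le1000gr$. Then $r>0$ and $7\eta H\le0.007r$. Call a couple jump \emph{large} if it exceeds $r/2$. By the coloring, every other couple jump is at most $2^{1-P}r$. Call a term \emph{tiny} if it is at most $2^{3-P}r$. The tiny terms have sum at most $4g\cdot2^{3-P}r\le0.005r$.

Deleting the large couple jumps cuts the interval into blocks. In each block, all terms except possibly the first and the last are tiny. Mark every term that is not tiny. Then repeatedly unmark a term inside a block that violates (\ref{eq:mark}), always leaving the large couple jumps marked. If $W$ is the unmarked sum in a given block, then $W+7\eta H$ starts at no more than $0.012r$. It changes at most twice and at most doubles each time, so it ends at no more than $0.048r$. Every large couple jump $h$ therefore has $u(h)+7\eta H\le0.096r<h$, and the marking is valid.

Every interval is thus resolvable, contradicting Lemma~\ref{lem:chain}. \qed

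\subsubsection{Proof of Lemma~\ref{lem:chain}}\label{sec:chain}

\emph{The shape of a demonstration.} Take a list of $n\ge4$ points of $X$, with repetitions allowed, whose underlying set $Y$ has $2\le|Y|\le s$. Attach one new leaf to $S_Y$ for each entry, by an edge of cost zero. Repeatedly remove all other leaves, split vertices of degree above three using edges of cost zero, and suppress vertices of degree two. The result is a tree with $n$ leaves and $2n-3$ edges in which all other vertices have degree three. We call it the \emph{shape} and call its edges \emph{links}. The links are edge-disjoint, possibly empty, paths of $S_Y$, and the shape does not depend on any cost vector.

If a link $\sigma$ lies on the path between the leaves $x$ and $y$, then every consistent $w'$ satisfies
\begin{equation}\label{eq:exchange}
w'(\sigma)\le d_{w'}(x,y)+\eps\opt_{w'}(Y).
\end{equation}
Indeed, replacing $\sigma$ by a shortest $x$--$y$ path keeps $Y$ connected. Hence $\opt_{w'}(Y)\le w'(S_Y)-w'(\sigma)+d_{w'}(x,y)$, and (\ref{eq:demo}) gives (\ref{eq:exchange}).

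We now use induction on $m$. Let $H$ be the sum of the jumps.

\emph{The case $H=0$.} This includes $m=1$. The whole chain lies in one cell. Join two points of the cell when their distance is less than $\ell$. The connected components of this graph induce subtrees of the cell's minimum spanning tree. Contracting them leaves a tree, in which the chain becomes a walk that never backtracks. Its ends lie in different components, so $d(a_1,b_m)\ge\ell$.

\emph{The case $H>0$.} Put $\xi=d(a_1,b_m)$. We may assume $\xi<\ell$. Mark $p\ge1$ jumps so that (\ref{eq:mark}) holds. They cut the chain into nonempty pieces numbered $0,\dots,p$, where piece $j$ runs from $x_j$ to $y_j$. Define the \emph{stations}
\[
Q_0=\{x_0\},\qquad Q_j=\{y_{j-1},x_j\}\quad(1\le j\le p),\qquad Q_{p+1}=\{y_p\}.
\]
Each has $d$-diameter at most $\eta\ell$. For $i<j$ with $(i,j)\ne(0,p+1)$, the pieces $i,\dots,j-1$ form a chain of some length $m_{ij}<m$. By induction,
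\begin{equation}\label{eq:stations}
d(Q_i,Q_j)\ge(1-50\eta m_{ij}-2\eta)\ell\ge\ell/2.
\end{equation}
Consider the shape for the list $x_0,y_0,\dots,x_p,y_p$, which has $2p+2\le2m\le s$ entries. Call all leaves other than $x_0$ and $y_p$ \emph{inner}. Applying (\ref{eq:exchange}) to the two members of a station shows that the link at an inner leaf has $w$-cost at most
\begin{equation}\label{eq:pendant}
\eta\ell+\eps\opt_w(Y).
\end{equation}

\emph{Step 1: no two inner leaves have a common neighbor.} Following the chain shows that $\opt_w(Y)\le3m\ell$, so (\ref{eq:pendant}) is at most $4\eta m\ell\le\ell/25$. Two inner leaves with a common neighbor would be within distance $2\ell/25$. By (\ref{eq:stations}), they would form a station $\{y_{j-1},x_j\}$. Let $h=D(y_{j-1},x_j)$ be its marked jump.

We have $0<\diam_D(Y)\le H$. By (\ref{eq:skel}), some consistent $w'$ satisfies $|d_{w'}-D|\le\eta H$ on $Y$. Visiting the list in order gives $\opt_{w'}(Y)\le H+(2p+1)\eta H\le2H$. Let $u_i$ be the sum of the jumps inside piece $i$, so that $D(x_i,y_i)\le u_i$. Apply (\ref{eq:exchange}) with $w'$ to the ends of pieces $j-1$ and $j$. The links at $y_{j-1}$ and $x_j$ have $w'$-costs at most $u_{j-1}+3\eta H$ and $u_j+3\eta H$. These two links connect $y_{j-1}$ to $x_j$, so
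\[
h\le d_{w'}(y_{j-1},x_j)+\eta H\le u_{j-1}+u_j+7\eta H.
\]
This contradicts (\ref{eq:mark}).

\emph{Step 2: the shape is a path with attached leaves.} The vertices of degree three form a tree with $2p\ge2$ vertices. Each end vertex of this tree is adjacent to two leaves of the shape, and by Step 1 one of them is $x_0$ or $y_p$. So this tree is a path, with $x_0$ attached at one end and $y_p$ at the other, and each of its vertices carries exactly one inner leaf.

Every link that is not incident to an inner leaf lies between $x_0$ and $y_p$. By (\ref{eq:exchange}), its $w$-cost is at most $\xi+\eps\opt_w(Y)$. Together with (\ref{eq:pendant}) and $\xi<\ell$, this gives
\[
\opt_w(Y)\le(4p+1)\big(\ell+\eps\opt_w(Y)\big).
\]
Since $(4p+1)\eps\le5p\eta\le1/20$, we obtain $\opt_w(Y)\le6p\ell$.

Order the leaves along the path, with $x_0$ first and $y_p$ last. Two consecutive leaves are connected by one link of the $x_0$--$y_p$ path and at most two links at inner leaves. Their distance is therefore at most
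\begin{equation}\label{eq:consecutive}
\xi+2\eta\ell+3\eps\opt_w(Y)\le\xi+(2+18p)\eta\ell.
\end{equation}

\emph{Step 3: the middle station.} Some pair of consecutive leaves has one member in $Q_{\lceil p/2\rceil}$ and the other in a different station. The chain between these stations omits all pieces on one side of $Q_{\lceil p/2\rceil}$. So it omits at least $p/2$ pieces and has length at most $m-p/2$. By (\ref{eq:stations}) and (\ref{eq:consecutive}),
\[
\xi\ge\big(1-50\eta(m-p/2)-4\eta-18p\eta\big)\ell=\big(1-50\eta m+(7p-4)\eta\big)\ell\ge(1-50\eta m)\ell.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal B$ be a simple bipartite graph with at most $n$ vertices on each side. Consider a nonempty edge set $Y$ that touches $a$ left vertices and $b$ right vertices and has $c$ components. Its cycle rank is $z=|Y|-a-b+c$. Call $\mathcal B$ \emph{sparse} if $z\le\eps(b-1)$ for every connected $Y$ with $|Y|\le s$. Summing over components gives the same inequality for disconnected $Y$.

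\begin{lemma}\label{lem:two}
If $\mathcal B$ is sparse and has $K$ edges, where $2\le K\le k$, then $\rho(k,s,\eps)\ge(K-1)/(2n)$.
\end{lemma}

\begin{proof}
Let $G$ be the complete graph whose nodes are the edges of $\mathcal B$, and let $X$ consist of all nodes. Put $w_1(xy)=0$ if $x$ and $y$ share their left endpoint, and $w_1(xy)=1$ otherwise. Define $w_2$ in the same way from right endpoints. Then $\opt_{w_1}(Y)=a-1$ and $\opt_{w_2}(Y)=b-1$.

Build a tree $S_Y$ on $Y$ in three stages. First, join the members of $Y$ at each left vertex by a path, using $|Y|-a$ edges with $(w_1,w_2)=(0,1)$. Next, connect these paths within each component of $Y$ through shared right vertices, using $a-c$ edges with costs $(1,0)$. Finally, connect the components by $c-1$ edges with costs $(1,1)$. We get
\[
w_1(S_Y)=a-1,\qquad w_2(S_Y)=|Y|-a+c-1=b-1+z.
\]
By sparsity, these demonstrations satisfy (\ref{eq:demo}) for both vectors. The learner's output $T$ thus has the same distribution under both.

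Every edge of $G$ has $w_1+w_2\ge1$, so $w_1(T)+w_2(T)\ge K-1$. For some $i$ we therefore have $\mathbb E[w_i(T)]\ge(K-1)/2$, while $\opt_{w_i}(X)\le n$.
\end{proof}

It remains to construct sparse graphs with many edges. Put $\lambda=\max\{1/s,\eps/4\}$. Call a connected edge set \emph{bad} if it has $e\le s$ edges and cycle rank $z\ge\lambda e$.

A graph with no bad set is sparse. Indeed, suppose that a connected set with at most $s$ edges has $z>\eps(b-1)$. Delete its left vertices of degree one, which changes neither $z$ nor $b$. The remaining set has $e=a+b-1+z$ edges and $a\le e/2$, so $e\le2(b-1+z)$. Hence $\eps e\le4z$. Also $z\ge1\ge e/s$, so this set is bad.

Let $n=\lceil k^{3/4}\rceil$ and $\Delta=n^{\lambda/3}/16$. We show that $\rho(k,s,\eps)\ge\Delta/4\ge k^{\lambda/4}/64$, which is the first claim. Since $\rho\ge1$, we may assume $\Delta\ge4$.

Include each edge of $K_{n,n}$ independently with probability $\Delta/n$. A bad set with $e$ edges and cycle rank $z$ has $v=e+1-z\le s$ vertices. It is specified by a rooted plane tree on $v$ vertices, an embedding of this tree, and $z$ further edges. The numbers of choices are at most $4^{v-1}$, $2n^v$ and $s^{2z}$. Since $s^2\le n^{2/3}$ and $z\ge\lambda e$, the expected number of such sets is at most
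\[
2n(4\Delta)^e(s^2/n)^z\le2n\big(4\Delta n^{-\lambda/3}\big)^e=2n\,4^{-e}.
\]
Summing over $1\le z\le e$ and over $e$, the expected number of bad sets is at most $2n\sum_{e\ge1}e4^{-e}<n$.

Delete one edge from each bad set. For some outcome, this leaves a sparse graph with at least $n\Delta-n$ edges. Keep exactly $K=\lceil n\Delta-n\rceil$ of them. Since $\lambda\le1/2$, we have $K\le n^{7/6}\le k$. Lemma~\ref{lem:two} gives $\rho(k,s,\eps)\ge(\Delta-2)/2\ge\Delta/4$.

For the second claim, fix $s\ge4$ and use the same random graph with $\Delta=n^{1/(s-1)}/4$ and $n=\lfloor k^{1-1/s}\rfloor$. For large $k$, the expected number of cycles of length at most $s$ is at most $\sum_{j\le s}\Delta^j\le2\Delta^s\le n\Delta/2$. Deleting one edge from each gives, for some outcome, a graph with no such cycle and at least $n\Delta/2$ edges. Keep $\lceil n\Delta/2\rceil\le k$ of them. This graph is sparse for $\eps=0$, so Lemma~\ref{lem:two} gives $\rho(k,s,0)=\Omega(\Delta)=\Omega(k^{1/s})$. \qed

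\section{Related works}\label{sec:related}

\textbf{Inverse decision-making.} The closest works are \cite{tong22,tong24}, from which we take the question, the expected-cost model, and the use of approximate decisions as data. Generalization bounds for inverse optimization, such as \cite{fatemi}, concern new queries drawn like the training queries. Here the target query is larger than every demonstrated one. Bennouna \textit{et al.} \cite{bennouna} characterize the data that determine an exact optimum of a linear program, where the data are numerical evaluations of the objective.

\textbf{Trees from partial information.} If every point ranks all other points by distance, a spanning tree can be found with ratio $O(\log\log k)$ \cite{gss}, and even with constant ratio \cite{hm}. Steiner trees do not reveal such rankings, and Theorem~\ref{thm:lower} shows that for fixed $s$ the two kinds of information differ by a polynomial factor. Borchers and Du \cite{bd97} quantify how well an optimal Steiner tree can be assembled from small components when the costs are known. In phylogenetics, Fischer \cite{fischer} shows that combining compatible most parsimonious quartet trees need not give a most parsimonious tree. We know of no earlier published bound on the ratio in Problem~\ref{prob} whose exponent tends to zero.

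\textbf{Techniques.} The ball growing and the potential $\sum_i|Z_i|^{1-\delta}$ in Lemma~\ref{lem:split} come from metric Ramsey theory \cite{blmn}, and the word skeleton follows \cite{mn}. Our hierarchy differs in using a separate consistent metric at each split. Bounding the size of a network through girth is the method of greedy spanners \cite{addjs}. The choice of centers in Lemma~\ref{lem:count} follows the greedy ball selection of \cite{mp}. Inequality (\ref{eq:exchange}) is the standard exchange argument behind Steiner tree reduction tests \cite{dv}. Lemma~\ref{lem:two} is a quantitative form of the fact that two partitions fit on a common tree when their intersection graph is acyclic \cite{em}, and the sparse graphs come from the deletion method of Erd\H{o}s \cite{erdos}.

\end{document}
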